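# On a Direct Proof of Average Reward Policy Evaluation in Infinite-State Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the theorem of Grinberg and Precup on policy evaluation in partially observable systems with possibly infinite state space. It states that, under asymptotic mean stationarity and ergodicity, the running average of rewards converges to a value that does not depend on the starting state. The existing proof compares stationary means through a uniqueness theorem for stationary measures, and then invokes the pointwise ergodic theorem. We give a short proof that uses neither result. It consists of one elementary inequality and one application of the ergodicity hypothesis. It also covers integrable rewards, and needs asymptotic mean stationarity at only one state. In addition, we shorten the proofs of the two companion results, on transient chains and on systems with reset.

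## 1 Introduction

An agent that compares policies by their average reward relies on two facts: the running average converges, and its limit does not depend on the state in which earlier experiments left the system. Either can fail. Grinberg and Precup [1] showed that both hold if the policy induces an ergodic and *asymptotically mean stationary* (AMS, [2]) process from every state in a natural convex class. This is their main result, Theorem 4. Their subsequent work [3] concerns optimization in linear predictive state representations, and we know of no later proof of the theorem.

The argument in [1] has three stages. First, stationary measures are determined by their values on invariant events, so two different ergodic stationary means are separated by such an event. Second, a mixture of two states rules this separation out (their Proposition 3). Third, Birkhoff's theorem, in its form for AMS processes [2, 4], gives convergence. Short proofs of Birkhoff's theorem are available, such as those of Katok and Hasselblatt [5] and Keane and Petersen [6], but inserting one leaves the first two stages in place.

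Our observation is that stationary means never need to be compared. We fix one of them and consider the event that the cumulative reward in excess of a given rate is unbounded. Stationarity shows that this event is not certain. Ergodicity of mixtures then makes it null from all starting states at once. The ingredients are known: the inequality for maxima of partial sums is Garsia's [7], its use with this event follows [5], and the mixture of two states comes from [1]. The contribution is to combine them so that a single step yields both convergence and independence of the starting state.

After fixing notation, we briefly revisit the obstruction that motivates the AMS assumption. We then prove the main theorem, which depends only on Section 2, and finally treat systems with reset.

## 2 Background

Let $\Omega$ be the space of infinite sequences of action–observation pairs, drawn from finite sets. Let $\mathcal F$ be its cylinder $\sigma$-algebra and $T$ the shift. A *state* $\mu$ is a causal probability kernel, giving the probability $\mu(o_1,\dots,o_n\,\|\,a_1,\dots,a_n)$ of an observation sequence when the indicated actions are taken. Together with a fixed policy $\pi$, it induces the process

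$$P_\mu\{a_1,o_1,\dots,a_n,o_n\}=\mu(o_1,\dots,o_n\,\|\,a_1,\dots,a_n)\prod_{i=1}^n\pi(a_i\mid a_1,o_1,\dots,a_{i-1},o_{i-1}).$$

This expression is linear in $\mu$, so

$$P_{(\mu+\nu)/2}=\tfrac12P_\mu+\tfrac12P_\nu. \tag{1}$$

Following [1], $\mathcal M$ is the convex hull of the states reachable from the initial state $\mu_0$, and $\bar{\mathcal M}$ is obtained by adding limits of sequences. We use only that these classes are convex.

An event $I$ is *invariant* if $T^{-1}I=I$, and $\mathcal G$ denotes the $\sigma$-algebra of invariant events. A process $P$ is *ergodic* if $P(I)\in\{0,1\}$ for all $I\in\mathcal G$. It is *AMS* if

$$\bar P(F)=\lim_{t\to\infty}\frac1t\sum_{n=0}^{t-1}P(T^{-n}F)$$

exists for every $F\in\mathcal F$. The *stationary mean* $\bar P$ is a probability measure, as is any setwise limit of probability measures (Vitali–Hahn–Saks; see [2, 4]). This fact is needed already to state the results.

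Two properties are immediate from the definition. The averages for $F$ and $T^{-1}F$ differ by at most $1/t$, so $\bar P$ is stationary. For an invariant event all terms of the average are equal, so

$$\bar P(I)=P(I)\qquad\text{for all } I\in\mathcal G. \tag{2}$$

We write $\bar E$ for expectation under $\bar P$, and $x^\pm=\max(\pm x,0)$. A *reward* is a measurable function $R:\Omega\to\mathbb R$, and its running average is

$$\hat R_t=\frac1t\sum_{n=0}^{t-1}R\circ T^n.$$

## 3 Markov chains inducing non-AMS processes

The queue examples in [1] rest on their Proposition 2, which is proved by constructing a set of trajectories, of positive probability, along which averages oscillate. The AMS property concerns only probabilities, so it is enough to look at the distribution of the current state. The classical gliding hump argument, familiar from Schur's theorem on $\ell^1$, then applies directly.

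**Proposition 1.** *The state process $X_0,X_1,\dots$ of a transient Markov chain on a countable set is not AMS.*

*Proof.* Define probability distributions $q_t(D)=\frac1t\sum_{n<t}P\{X_n\in D\}$. Each state has a finite expected number of visits, so $q_t(D)\to0$ for every finite $D$.

We choose times $t_1<t_2<\cdots$ and disjoint finite sets $D_1,D_2,\dots$ with $q_{t_j}(D_j)>2/3$. At step $j$, take $t_j$ so large that $D_1\cup\dots\cup D_{j-1}$ has $q_{t_j}$-mass below $1/3$, and let $D_j$ be a large enough finite subset of its complement.

For $D=D_2\cup D_4\cup\cdots$ we have $q_{t_j}(D)>2/3$ when $j$ is even and $q_{t_j}(D)<1/3$ when $j$ is odd. Hence the limit defining $\bar P\{X_0\in D\}$ does not exist. $\square$

## 4 Average reward evaluation in AMS systems

Theorem 4 of [1] assumes that each policy in a class $\Pi$ induces an AMS and ergodic process from every state in $\bar{\mathcal M}$. It concludes that $\hat R_t\to\bar E(R)$ almost surely for every bounded reward, where $\bar P$ is the stationary mean obtained from the policy and any starting state. We prove a slightly stronger statement.

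**Theorem 2.** *Let $\mathcal K$ be a convex class of states, and fix a policy such that $P_\mu$ is ergodic for every $\mu\in\mathcal K$. Suppose that $P_\nu$ is AMS for some $\nu\in\mathcal K$, with stationary mean $\bar P$. Then, for every $\bar P$-integrable reward $R$,*

$$\hat R_t\to\bar E(R)\quad\text{a.s. under $\bar P$ and under every $P_\mu$, $\mu\in\mathcal K$.}$$

*Proof.* Fix $\epsilon>0$ and put $f=R-\bar E(R)-\epsilon$. Define

$$S_t=\sum_{n=0}^{t-1}f\circ T^n,\qquad W_t=\max(S_1,\dots,S_t),\qquad I=\Big\{\sup_t S_t=\infty\Big\}.$$

Since $S_1=f$ and $S_{t+1}=f+S_t\circ T$, the event $I$ is invariant, and

$$W_t^+-W_t^-=W_t\le W_{t+1}=f+W_t^+\circ T.$$

Integrate with respect to $\bar P$. By stationarity, $W_t^+$ and $W_t^+\circ T$ have the same finite integral, which leaves

$$\bar E(W_t^-)\ge-\bar E(f)=\epsilon\qquad\text{for all } t. \tag{3}$$

We have $W_t^-\le|f|$ because $W_t\ge f$, and $W_t^-\to0$ on $I$. If $\bar P(I)$ were $1$, dominated convergence would contradict (3). So, by (2), $P_\nu(I)=\bar P(I)<1$.

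Now take any $\mu\in\mathcal K$. By (1), the process $\frac12P_\mu+\frac12P_\nu$ is induced by a state in $\mathcal K$, so it is ergodic. It gives $I$ probability less than one, and therefore zero. Hence

$$P_\mu(I)=P_\nu(I)=\bar P(I)=0.$$

Outside $I$ the sums $S_t$ are bounded above, so $\limsup_t\hat R_t\le\bar E(R)+\epsilon$. Letting $\epsilon$ run through $1,\frac12,\frac13,\dots$ and applying the same argument to $-R$ completes the proof. $\square$

Theorem 4 of [1] follows by taking $\mathcal K=\bar{\mathcal M}$, any $\pi\in\Pi$ and any $\nu\in\mathcal M$. In particular, running another policy for a finite time does not change the value obtained for $\pi$, since the resulting state is still in $\mathcal K$.

The equality of stationary means, a preliminary step in [1], is now a consequence. Take $R=1_F$ and integrate the conclusion with respect to $P_\mu$. Bounded convergence gives

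$$\frac1t\sum_{n=0}^{t-1}P_\mu(T^{-n}F)\to\bar P(F).$$

Thus every $P_\mu$ with $\mu\in\mathcal K$ is AMS, with the same stationary mean $\bar P$. This recovers Proposition 3 of [1].

**Systems with a reset action.** Theorem 5 of [1] drops ergodicity and assumes instead that the agent can return the system to $\mu_0$. As in [1], the episodes following successive resets are modeled as independent trajectories with law $P=P_{\mu_0}$, which is assumed to be AMS. The reward is bounded, and after an affine rescaling we may take $0\le R\le1$.

Let $H$ be a $[0,1]$-valued version of $\bar E(R\mid\mathcal G)$. Since $H$ is $\mathcal G$-measurable, (2) gives

$$E_P(H)=\bar E(H)=\bar E(R). \tag{4}$$

The agent is also given a way to decide when an episode has run long enough.

**Definition 1** (after [1]). *A **convergence test** with tolerance $\alpha>0$ and failure probability $\delta>0$ is a sequence of measurable decisions to accept or continue, one for each time $t$. It almost surely accepts at some time, and with $P$-probability at least $1-\delta$ it accepts only at times when $|\hat R_t-H|\le\alpha$.*

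Eventual acceptance is implicit in [1], whose proof selects an acceptance time in each episode. That proof introduces the limiting average of every episode, controls the mean of these limits by the strong law and the Berry–Esseen theorem, and requires all the tests to be correct simultaneously. We avoid these steps by counting a failure of the test as a small bias.

**Theorem 3.** *Suppose that $P$ is AMS, and that a reset action and convergence tests are available. Let $\epsilon,\eta\in(0,1)$ and $M\ge1/(\eta\epsilon^2)$, and fix a test with $\alpha,\delta\le\epsilon/4$. Run $M$ episodes, each until the test first accepts, and let $Y_i$ be the average reward in episode $i$. Then, with probability at least $1-\eta$,*

$$\Big|\frac1M\sum_{i=1}^MY_i-\bar E(R)\Big|\le\epsilon.$$

*Proof.* The $Y_i$ are independent copies of $Y=\hat R_\tau\in[0,1]$, where $\tau$ is the first acceptance time. We always have $|Y-H|\le1$, and $|Y-H|\le\alpha$ with probability at least $1-\delta$. By (4),

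$$|E_P(Y)-\bar E(R)|\le E_P|Y-H|\le\alpha+\delta\le\epsilon/2.$$

The sample mean has variance at most $1/(4M)$. By Chebyshev's inequality, it differs from $E_P(Y)$ by more than $\epsilon/2$ with probability at most $1/(M\epsilon^2)\le\eta$. $\square$

Each episode begins with a reset, so the procedure can be started at any time, and it estimates $\bar E(R)$ with any prescribed accuracy and confidence. This is Theorem 5 of [1].

## 5 Conclusions and future work

The main theorem of [1] follows from the recursion $S_{t+1}=f+S_t\circ T$, dominated convergence, and the zero–one law for a mixture of two states. With a single action, a single state and a stationary process, Theorem 2 is Birkhoff's theorem for an ergodic source. Our proof adds to the classical argument for that special case only identity (2) and the mixture step. The results on transient chains and on resets likewise need no ergodic theorem.

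The argument gives no rate of convergence, and Theorem 3, like the original, takes the convergence test as given. It would be useful to identify natural classes of infinite-state systems in which such a test can be built from observed data.

## References

[1] Grinberg, Y., Precup, D. (2012), *On average reward policy evaluation in infinite-state partially observable systems*. AISTATS, PMLR 22, pp. 449–457.

[2] Gray, R. M., Kieffer, J. C. (1980), *Asymptotically mean stationary measures*. Annals of Probability 8, pp. 962–973.

[3] Grinberg, Y., Precup, D. (2013), *Average reward optimization objective in partially observable domains*. ICML, PMLR 28(1), pp. 320–328.

[4] Gray, R. M. (2009), *Probability, Random Processes, and Ergodic Properties*, 2nd edition. Springer.

[5] Katok, A., Hasselblatt, B. (1995), *Introduction to the Modern Theory of Dynamical Systems*, Section 4.1. Cambridge University Press.

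[6] Keane, M., Petersen, K. (2006), *Easy and nearly simultaneous proofs of the Ergodic Theorem and Maximal Ergodic Theorem*. IMS Lecture Notes–Monograph Series 48, pp. 248–251.

[7] Garsia, A. M. (1965), *A simple proof of E. Hopf's maximal ergodic theorem*. Journal of Mathematics and Mechanics 14, pp. 381–382.
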